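# Event-Driven Online Vertical Federated Learning without Passive Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In event-driven online vertical federated learning (VFL), an event activates a few clients, but the server must still query all the others before it can predict. Wang et al. (2025) left open whether these passive clients can be removed. We show that they can, at a cost independent of the number $M$ of clients. Each client draws a random threshold and takes part only when its signal exceeds it.

For smooth non-convex split networks with bounded additive aggregation and bounded drift, $O(k)$ awake clients per round on average give dynamic local regret $O(T^{5/7}k^{-2/7}+\sqrt T)$. This regret is measured on the full $M$-client model, including the clients that never wake, and it is sublinear even for $k=1$. Predicting from $k$ clients adds a mean squared error of $O(1/k)$, which no protocol can improve. For linear clients and convex losses, we determine the minimax regret up to a factor $O(\sqrt{1+\log k})$. It is $T/k+\sqrt T$ for smooth losses and $T/\sqrt k+\sqrt T$ for Lipschitz losses.

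## 1 Introduction

In VFL, $M$ clients hold different features of the same sample. Each client computes an embedding, and a server combines the embeddings into a prediction. Wang et al. (2025) observed that streaming data usually come from *events* that concern few clients, and proposed that only those clients update their models. In their framework, every other client still runs its model and uploads an embedding in every round. A round therefore costs $\Theta(M)$ however small the event is. They identify the removal of this passive participation as the main open direction.

There are two obstacles. The first is choosing the participants. A fresh sample of $k$ clients in each round is representative but untrained, since a client may wait $M/k$ rounds between turns. A fixed sample is well trained but misses the events that happen elsewhere.

The second obstacle is non-convexity. The participants determine the server's gradients and are then trained on those gradients. They can drift away from the population they are meant to represent, and a stationary point of their subnetwork need not tell us anything about the full model. Coupling the two trajectories loses a factor exponential in the training time.

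We address the first obstacle with random activation thresholds that stay fixed over time. We address the second by making the server's feedback nearly independent of any one client's threshold. Our contributions are:

- **A framework with no passive clients.** For any update rule, its aggregated embedding tracks that of the full model with an error independent of $M$ (Theorem 1).
- **Non-convex regret independent of $M$.** A constant expected number of awake clients per round gives sublinear dynamic local regret whenever the drift is sublinear (Theorem 2, Corollary 1).
- **The minimax regret in the convex case.** The lower bound allows arbitrary triggers, messages and interaction (Theorems 3 and 4). Neither server-side selection nor independent redrawing of the thresholds in every round can replace our activation rule (Theorem 5).

**Notation.** We write $[M]=\{1,\dots,M\}$, and $t$ indexes rounds. Norms are Euclidean for vectors, Frobenius for parameter matrices, and operator norms for Jacobians. For laws $P\ll Q$, we put $\chi^2(P\|Q)=\mathbb E_Q[(dP/dQ)^2]-1$.

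## 2 Related work

**Online VFL and incomplete views.** The online methods of Wang and Xu (2023) and Wang et al. (2025) collect all $M$ embeddings in each round. The latter uses the dynamic local regret of Aydore et al. (2019), a variant of the local regret of Hazan et al. (2017). Offline methods with partial participation revisit a fixed dataset (Chen et al., 2020; Beznosikov et al., 2026). Valdeira et al. (2025) allow blocks that are missing completely at random. They prove convergence for an objective built from the observed blocks, whereas our benchmark is the model that sees every block.

**Learning from few attributes.** Hazan and Koren (2012) train a linear model on $k$ of $M$ attributes per sample. They lose a factor $\sqrt{M/k}$ and use all attributes to predict. Our trigger is threshold sampling (Duffield et al., 2005), in the coordinated form that Daliri et al. (2024) use to estimate inner products. Our convex proof uses an importance-weighted comparator, as in the analysis of random features (Rahimi and Recht, 2008). The additional step is to show that this comparator needs only $O(1+\log k)$ signal scales per client.

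**Reusing a sample.** Adding noise to keep a reused sample representative is an idea from adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016). Our proof draws on leave-one-out stability (Feldman and Steinke, 2018) and on amplification by subsampling (Abadi et al., 2016). Here the reused sample consists of clients. Mean-field analyses compare finite and infinite networks using bounds exponential in time (Mei et al., 2018) or assumptions on the landscape (Glasgow et al., 2025). Tankala et al. (2025) avoid both by spending a fresh particle on each step. For a fixed accuracy, Theorem 1 needs a pool that grows only as the square root of the number of steps.

## 3 Method

### 3.1 Problem definition

In round $t$, client $m$ observes $x_m^t$. The server predicts and then observes the label $y^t$. A client is *awake* if it sends or receives a message, and $A_t$ is the set of awake clients.

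**Definition 1 (Event score).** Client $m$ has a score function $e_m(\cdot)$ with values in a finite subset of $\{0\}\cup\{1,\frac12,\frac14,\dots\}$. The scores $e_m^t=e_m(x_m^t)$ satisfy $\sum_m e_m^t\le1$ in every round.

The score measures the client's share of the event. For example, if $\|x^t\|\le1$, one can round $\|x_m^t\|^2$ down to a power of two. An event may involve one client or all of them, and this may change from round to round.

Client $m$ has a model $h_m(w;x_m)\in\mathbb R^d$, with Jacobian $J_m(w;x_m)$ with respect to $w$. It keeps one parameter copy $w_{m,e}$ for each nonzero value $e$ of its score. Let $\mathbf w$ collect these copies, and let $w_0\in\mathbb R^{d_0}$ be the server's parameter. The full-participation embedding and expected loss are

$$z(\mathbf w;x)=\sum_{m:\,e_m(x_m)>0}h_m\big(w_{m,e_m(x_m)};x_m\big),\qquad F_t(w_0,\mathbf w)=\mathbb E\,f\big(w_0,z(\mathbf w;x^t);y^t\big).$$

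Equal copies give an ordinary split network. A server that concatenates embeddings and applies a linear layer also has this form, once the blocks of that layer are moved to the clients. From now on, sums over clients omit those with score zero.

**Definition 2 (Dynamic local regret).** For parameters $\theta^t=[w_0^t,\mathbf w^t]$, a window length $l$ and $\alpha\in(0,1]$, let

$$DLR_l(T)=\sum_{t=1}^T\Big\|\frac1W\sum_{i=0}^{l-1}\alpha^i\nabla F_{t-i}(\theta^{t-i})\Big\|^2,\qquad W=\sum_{i=0}^{l-1}\alpha^i.$$

Terms with $t-i\le0$ are zero.

### 3.2 Event-driven framework without passive clients

The framework has three size parameters $1\le k\le\kappa\le K$. In expectation, at most $K$ clients pass their thresholds in a round. Of these, at most $\kappa$ upload in a training round and at most $k$ upload in any other round. Put $k_t=\kappa$ in a training round and $k_t=k$ otherwise, and define

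$$\pi_m^t=\min\{1,Ke_m^t\},\qquad p_m^t=\min\{1,k_te_m^t\},\qquad q_m^t=p_m^t/\pi_m^t .$$

**Algorithm 1.** *Input:* $k,\kappa,K$, learning rate $\eta$, noise level $\sigma$, initial parameters.

Each client independently draws a threshold $\Gamma_m$ uniformly from $(0,1/K]$. Shared coins make each round a training round independently with probability $k/\kappa$. Round $t$ proceeds as follows.

1. **Client upload.** A client with $e_m^t<\Gamma_m$ does nothing. Every other client tosses independent coins $c_m^t,b_m^t\sim\mathrm{Bernoulli}(q_m^t)$. If $c_m^t=1$, it sends $h_m(w_{m,e_m^t};x_m^t)/p_m^t$.
2. **Prediction.** The server sums the messages to obtain $\hat z_t$, predicts from $\hat z_t$, and observes $y^t$.
3. **Server update** (training rounds only). The server draws $\zeta_t\sim N(0,\sigma^2I)$ and computes
$$g_t=[u_t,v_t]=\nabla_{[w_0,z]}f(w_0,\hat z_t;y^t)+\zeta_t .$$
It sets $w_0\leftarrow w_0-\eta u_t$.
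4. **Client update** (training rounds only). Each client with $e_m^t\ge\Gamma_m$ and $b_m^t=1$ downloads $v_t$ and sets
$$w_{m,e_m^t}\leftarrow w_{m,e_m^t}-\frac{\eta}{q_m^t}J_m(w_{m,e_m^t};x_m^t)^\top v_t .$$

A client that is not awake neither runs its model nor stores its features. Client $m$ uploads with probability $p_m^t\le k_te_m^t$, and in a training round it downloads with the same probability. Hence

$$\mathbb E|A_t|\le k+\frac k\kappa\cdot2\kappa=3k .$$

The two coins are independent for a reason. A client's parameters depend on when it downloaded, but they do not record when it uploaded. The proof uses this to bound the client's influence on its own training.

### 3.3 The full model behind the awake clients

To evaluate the full model, we must assign parameters to the clients that sleep.

**Definition 3 (Shadow parameters).** Toss the coin $b_m^t$ for every client. Apply step 4 without the condition $e_m^t\ge\Gamma_m$, using the feedback $v_t$ of the actual run. Call the resulting parameters $\mathbf w^t$, and put $\theta^t=[w_0^t,\mathbf w^t]$ and $z_t=z(\mathbf w^t;x^t)$.

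These are the parameters the clients would hold if all of them could receive the feedback. Every copy that Algorithm 1 uses has $e\ge\Gamma_m$, and therefore equals its shadow. We will prove that $\hat z_t$ is close to $z_t$ and that $\theta^t$ is nearly stationary. Together, these say that the server's predictions are close to those of a nearly stationary network on all $M$ clients.

## 4 Regret analysis

### 4.1 Assumption

Assumption 1 is standard. Assumption 2 ties a client's effect on the prediction to its score. Assumption 3 measures non-stationarity by the variation budget of Besbes et al. (2015).

**Assumption 1 (Server model).** For every $y$, the function $f(\cdot,\cdot;y)$ has an $L$-Lipschitz gradient, with $\|\nabla f\|\le G$ and $|f|\le D$.

**Assumption 2 (Client models).** Writing $e=e_m(x)$, we have $\|h_m(w;x)\|\le He$ and $\|J_m(w;x)\|\le\sqrt e$. The map $w\mapsto J_m(w;x)$ is $\beta$-Lipschitz.

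**Assumption 3 (Data stream).** The samples are independent across rounds and independent of the algorithm's randomness. Their drift is $V_T=\sum_{t<T}\sup_\theta|F_{t+1}(\theta)-F_t(\theta)|$.

Assumption 2 holds for $h_m(w;x)=e\,\psi_m(w/\sqrt e;x)$, where $\psi_m$ is any network with output norm at most $H$ and a $\beta$-Lipschitz Jacobian of norm at most 1. Thus $z$ can be a score-weighted average of different non-convex networks. Plain averaging is the case of equal scores and needs only one copy per client. In that case, the client part of $\|\nabla F_t\|^2$ is, up to a constant factor, the average squared gradient of the individual networks. It does not shrink as $M$ grows.

### 4.2 Theorem

In this subsection $L,H>0$, $K$ is a power of two, and $\sigma=LH$.

**Theorem 1 (Tracking the full model).** *Under Assumptions 1 and 2, fix any data sequence and any schedule of training rounds. If $N_t$ training rounds precede round $t$, then*

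$$\mathbb E\|\hat z_t-z_t\|^2\le H^2\Big(\frac5{k_t}+\frac{32N_t}{K^2}\Big).$$

**Remark 1.** The proof does not use the form of the updates. It applies whenever the server's state and the shadow parameters are functions of the data, the schedule, the download coins and the vectors $g_s$. This includes time-smoothed gradients, momentum and Adam.

**Theorem 2 (Dynamic local regret bound).** *Under Assumptions 1–3, let $\bar L=L+\beta G$ and $\bar G^2=G^2+(d_0+d)\sigma^2$. For every $l$ and $\alpha$,*

$$\mathbb E\,DLR_l(T)\le\sum_{t=1}^T\mathbb E\|\nabla F_t(\theta^t)\|^2\le\frac{\kappa(4D+2V_T)}{k\eta}+\frac{\eta TK\bar L\bar G^2}{\kappa}+L^2H^2T\Big(\frac5\kappa+\frac{32kT}{\kappa K^2}\Big).$$

To handle large drift, suppose $\nu=(1+V_T)/T\le1$ and divide time into epochs of $\lceil1/\nu\rceil$ rounds. At the start of each epoch, the clients redraw their thresholds and keep their stored parameters. The shadow parameters restart from the stored ones.

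**Corollary 1.** *Use these epochs and $\eta=\kappa\sqrt{\nu/(kK)}$. Round the values of $K$ below up to a power of two.*

*(a) With $K=\max\{k,(k/\nu)^{3/7}\}$ and $\kappa=K$, we have $\mathbb E|A_t|\le3k$ and*

$$\mathbb E\,DLR_l(T)=O\Big(T^{5/7}\Big(\frac{1+V_T}{k}\Big)^{2/7}+\sqrt{T(1+V_T)}\Big).$$

*(b) With $K=\max\{k,(k/\nu^3)^{1/5}\}$ and $\kappa=k$, we have $\max_t|A_t|=O(k+\log T)$ with probability at least $1-1/T$, and*

$$\mathbb E\,DLR_l(T)=O\big(T/k+T^{2/3}(1+V_T)^{1/3}\big).$$

*In both cases, $\sum_t\mathbb E\|\hat z_t-z_t\|^2$ obeys the same bound plus $O(T/k)$. The constants depend only on $L,G,D,H,\beta$ and $d_0+d$. They do not depend on $M$ or on the sizes of the client models.*

**Remark 2.** For bounded drift, part (a) gives $O(T^{5/7})$ with at most three awake clients per round on average. Wang et al. (2025) state $O(T^{3/4}/p_{\min})$ with all $M$ clients uploading, where $p_{\min}$ is the smallest activation probability. Their statement has no drift condition, but some such condition is needed. For a deterministic learner with exact gradients, the losses $F_t(w_0)=\sin(w_0-w_0^t)$ can be computed in advance. They are bounded, Lipschitz and smooth, and they give $DLR_l(T)\ge T-l+1$.

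### 4.3 Convex case

Here we replace Assumptions 1–3 by the following.

**Assumption 4 (Convex case).** The features and losses form an arbitrary sequence fixed in advance, with $\sum_m\|x_m^t\|^2\le1$. Each loss $f^t:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz. The clients are linear, $h_m(w;x)=wx$, and the server has no parameter.

The comparator uses all clients, with one matrix each:

$$R_T=\mathbb E\sum_{t=1}^Tf^t(\hat z_t)-\min_{\sum_m\|w_m^*\|^2\le B^2}\ \sum_{t=1}^Tf^t\Big(\sum_mw_m^*x_m^t\Big).$$

Let the score be $\|x_m^t\|^2$ rounded down to a power of two, or zero if $x_m^t=0$. Run Algorithm 1 from zero with $\kappa=K=k$ and $\sigma=0$, using subgradients. A client is then awake exactly when $e_m^t\ge\Gamma_m$, so $\mathbb E|A_t|\le k$.

**Theorem 3 (Convex regret bound).** *Under Assumption 4, let $C_k=1+4\log_2k$ and $\eta=B\sqrt{C_k}/(G\sqrt T)$. Then*

$$R_T\le GB\sqrt{C_kT}+\frac{3GBT}k+GBT\sqrt{2/k}.$$

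*If the losses have $L$-Lipschitz gradients, the last term can be replaced by $LB^2T/k$.*

### 4.4 Lower bounds

Theorem 4 allows a much larger class of protocols. All parties know all past data and all random coins. A round consists of finitely many public steps. In each step, one client either stays silent or wakes and reveals its current features. Its decision may depend on those features and on all earlier steps. Listening is free, and silence may carry information. The protocol has *budget $k$* if $\sum_t\mathbb E|A_t|\le kT$ on every input.

**Theorem 4 (Optimality).** *Let $k\ge1$ and $M\ge8k$. Every protocol with budget $k$ has an instance of each of the following kinds.*

1. *Assumptions 1–3 hold, $z_t$ does not depend on the parameters, and $\sum_t\mathbb E\|\hat z_t-z_t\|^2\ge H^2T/(16k)$.*
2. *Assumption 4 holds with $B=G=1$, and $R_T\ge\max\{T/(8\sqrt k),\sqrt{T/2}\}$.*
3. *Assumption 4 holds with $B=G=1$ and 1-Lipschitz gradients, and $R_T\ge\max\{T/(64k),\sqrt{T/2}\}$.*

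**Remark 3.** For large $M$ and $T$, average regret $\varepsilon$ therefore takes $\Theta(1/\varepsilon)$ awake clients for smooth losses and $\Theta(1/\varepsilon^2)$ for Lipschitz losses.

**Theorem 5 (Other activation rules).** *In each case below, some instance satisfying Assumption 4, with $B=G=1$ and 1-Lipschitz gradients, forces $R_T\ge T/8$.*

1. *The server chooses the awake clients from its own observations and coins, with budget $k$, and $M\ge2kT$.*
2. *Clients wake independently in each round with probability $\min\{1,k\|x_m^t\|^2\}$, they forget the features seen while asleep, and $M\ge2k^2T$.*

Table 1 compares the bounds. The proofs are in Appendices A–C.

**Table 1.** Regret for smooth losses, with bounded drift in the non-convex case. The bounds of Wang et al. are as stated there. With $k$ activated clients, $p_{\min}\le k/M$. The symbol $\tilde\Theta$ hides a factor $\sqrt{1+\log k}$.

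| Method | Awake clients | Convex | Non-convex |
|---|---|---|---|
| Wang and Xu (2023) | $M$ | $O(\sqrt T)$ | none |
| Wang et al. (2025) | $M$ | $O(\sqrt T/p_{\min})$ | $O(T^{3/4}/p_{\min})$ |
| This paper | $O(k)$ on average | $\tilde\Theta(T/k+\sqrt T)$ | $O(T^{5/7}k^{-2/7}+\sqrt T)$ |

## 5 Limitations

The non-convex results need bounded additive aggregation and normalized scores. They concern the model with one parameter copy per score value. Stationarity is certified at the shadow parameters, which sleeping clients do not store.

We do not prove that the exponents $5/7$ and $2/3$ are optimal. Our lower bounds cover prediction error and convex regret.

The regret bounds hold in expectation, the data may not react to the thresholds, and the tuning uses $T$ and a bound on $V_T$. The savings matter when $M$ is large. We report no experiments.

## 6 Conclusion

For additively aggregated models, event-driven online VFL does not need passive clients. Persistent random thresholds keep the awake clients trained, and noisy feedback keeps them representative during non-convex training. The resulting regret depends on how many clients are awake and not on how many exist. In the convex case, this dependence is optimal up to a factor $O(\sqrt{1+\log k})$.

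## A Regret analysis: non-convex case

### A.1 Proof of Theorem 1

Fix $t$ and condition on all download coins. The data and the schedule are already fixed. Let $\tau$ be the list of the $N_t$ vectors $g_s$ computed before round $t$. At any time $s\le t$, the server's parameter and all shadow parameters are functions of the entries of $\tau$ that precede $s$. They depend on the thresholds and upload coins only through those entries.

Let $P_\gamma$ be the law of $(\Gamma_{-m},\tau)$ given $\Gamma_m=\gamma$, where $\Gamma_{-m}$ lists the other thresholds. Since $K$ and the nonzero scores are powers of two, $P_\gamma$ is the same for all $\gamma\in(\frac1{2K},\frac1K]$. Call this law $P_*$. Write $\mathbb E_\gamma$ and $\mathbb E_*$ for the corresponding expectations.

**Lemma 1 (Influence of one threshold).** *For every $m$ and $\gamma$, we have $\chi^2(P_\gamma\|P_*)\le\exp(2N_t/K^2)-1$.*

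*Proof.* Consider a training round $s<t$. Condition on $\Gamma_{-m}$ and on the earlier entries of $\tau$. The two conditional laws of $g_s$ agree unless $\gamma\le e_m^s<1/K$. In that case, $p_m^s=\kappa e_m^s$ and $q:=q_m^s=\kappa/K$.

Condition further on the other clients' upload coins in round $s$, which have the same law in both experiments. Under $P_*$, client $m$ is silent and $g_s\sim N(\mu,\sigma^2I)$ for some $\mu$. Under $P_\gamma$, the law of $g_s$ is

$$(1-q)N(\mu,\sigma^2I)+qN(\mu',\sigma^2I),\qquad\|\mu'-\mu\|\le\frac{LHe_m^s}{p_m^s}=\frac\sigma\kappa .$$

The $\chi^2$-divergence of this mixture from $N(\mu,\sigma^2I)$ is

$$q^2\big(\exp(\|\mu'-\mu\|^2/\sigma^2)-1\big)\le\frac{2q^2}{\kappa^2}=\frac2{K^2},$$

because $\exp(x)-1\le2x$ on $[0,1]$. Averaging over the other clients' coins cannot increase the divergence.

The law of $\Gamma_{-m}$ is the same under $P_\gamma$ and $P_*$. So $dP_\gamma/dP_*$ is a product of $N_t$ conditional likelihood ratios. Under $P_*$, each has conditional second moment at most $1+2/K^2$. Iterated conditioning gives $1+\chi^2(P_\gamma\|P_*)\le(1+2/K^2)^{N_t}$. ∎

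Now drop the superscript $t$. Let $h_m$ be client $m$'s shadow embedding in round $t$. It is a function of $\tau$, and $\|h_m\|\le He_m$. Put $\xi_m=\mathbf 1\{\Gamma_m\le e_m\}$, so that $\mathbb E\xi_m=\pi_m$. We have

$$\hat z_t=\sum_m\frac{\xi_mc_m}{p_m}h_m,\qquad\bar z:=\mathbb E[\hat z_t\mid\Gamma,\tau]=\sum_m\frac{\xi_m}{\pi_m}h_m,\qquad z_t=\sum_mh_m .$$

Hence $\mathbb E\|\hat z_t-z_t\|^2=\mathbb E\|\hat z_t-\bar z\|^2+X^2$, where $\Delta=\bar z-z_t$ and $X^2=\mathbb E\|\Delta\|^2$.

**Step 1: the upload coins.** These coins are independent given $(\Gamma,\tau)$. If $q_m<1$, then $p_m=k_te_m$. Therefore

$$\mathbb E\|\hat z_t-\bar z\|^2\le\sum_{m:\,q_m<1}\pi_mq_m\frac{H^2e_m^2}{p_m^2}\le\frac{H^2}{k_t}.\tag{1}$$

**Step 2: the thresholds.** Let $I=\{m:0<\pi_m<1\}$ and $a_m=\xi_m/\pi_m-1$, so that $\Delta=\sum_{m\in I}a_mh_m$. The $a_m$ are independent, and for $m\in I$,

$$\mathbb Ea_m=0,\qquad\mathbb E|a_m|\le2,\qquad\mathbb Ea_m^2\le\frac1{Ke_m},\qquad e_m\le\frac1{2K}.$$

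We claim that

$$X^2\le\frac{4H^2}K+\frac{32H^2N_t}{K^2}.\tag{2}$$

First suppose $4N_t>K^2$. The variable $\sum_{m\in I}|a_m|e_m$ has mean at most 2 and variance at most $1/K$. So $X^2\le H^2(4+1/K)$, which implies (2).

Now suppose $4N_t\le K^2$, and put $\delta=2\sqrt{N_t}/K\le1$. Lemma 1 gives $\chi^2(P_\gamma\|P_*)\le\delta^2$. For $m\in I$, let $\Delta_{-m}=\Delta-a_mh_m$ and $\Phi_m=\langle h_m,\Delta_{-m}\rangle$. Both are functions of $(\Gamma_{-m},\tau)$, and

$$X^2=\sum_{m\in I}\mathbb E\big[a_m^2\|h_m\|^2\big]+\sum_{m\in I}\mathbb E[a_m\Phi_m].\tag{3}$$

The first sum is at most $H^2/K$. For the second, Cauchy–Schwarz gives

$$|\mathbb E_\gamma\Phi_m-\mathbb E_*\Phi_m|\le\delta\,(\mathbb E_*\Phi_m^2)^{1/2}\le\delta He_m\big(\mathbb E_*\|\Delta_{-m}\|^2\big)^{1/2}.$$

The event $\{\Gamma_m>\frac1{2K}\}$ has probability $1/2$. On it, $a_m=-1$ and so $\Delta_{-m}=\Delta+h_m$. Thus

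$$\big(\mathbb E_*\|\Delta_{-m}\|^2\big)^{1/2}\le\sqrt2X+\frac H{2K}.$$

The variable $a_m$ is a mean-zero function of $\Gamma_m$, so subtracting the constant $\mathbb E_*\Phi_m$ from $\Phi_m$ does not change $\mathbb E[a_m\Phi_m]$. Conditioning on $\Gamma_m$ then gives

$$\mathbb E[a_m\Phi_m]\le2\delta He_m\Big(\sqrt2X+\frac H{2K}\Big).$$

Substitute this into (3) and use $\sum_me_m\le1$:

$$X^2\le\frac{(1+\delta)H^2}K+2\sqrt2\,\delta HX\le\frac{2H^2}K+\frac{X^2}2+4\delta^2H^2 .$$

Since $X$ is finite, rearranging proves (2). Adding (1) and (2), and using $K\ge k_t$, proves the theorem. ∎

### A.2 Proof of Theorem 2

The first inequality is Jensen's inequality: the weights $\alpha^i/W$ sum to one, and each round receives total weight at most one. For the second, we combine Theorem 1 with the usual descent argument (Ghadimi and Lan, 2013).

**Step 1: smoothness.** Fix $x$ and let $Z(\theta)=[w_0,z(\mathbf w;x)]$. Only one copy per client enters $Z$. For perturbations $\omega_m$ of these copies,

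$$\Big\|\sum_mJ_m\omega_m\Big\|\le\sum_m\sqrt{e_m}\,\|\omega_m\|\le\Big(\sum_m\|\omega_m\|^2\Big)^{1/2}.$$

So the Jacobian $Z'$ has norm at most 1. Assumption 2, applied block by block, also gives $\|(Z'(\theta)-Z'(\tilde\theta))^\top g\|\le\beta\|g\|\|\theta-\tilde\theta\|$. The sample gradient $Z'(\theta)^\top\nabla f(Z(\theta);y)$ is therefore bounded and $\bar L$-Lipschitz. The same holds for its expectation $\nabla F_t$.

**Step 2: one update.** Let $\mathcal F_t$ be generated by the thresholds and all rounds before $t$. Let $\mathbb E_t$ denote expectation given $\mathcal F_t$ and given that $t$ is a training round. In such a round, $\theta^{t+1}=\theta^t-\eta U_t$. The server block of $U_t$ is $u_t$, its block $(m,e_m^t)$ is $(b_m^t/q_m^t)J_m^\top v_t$, and its other blocks are zero.

Given the sample, the download coins are independent of $g_t$. The noise has mean zero. Hence

$$\mathbb E_tU_t=\mathbb E_t\big[Z'(\theta^t)^\top\nabla f(w_0^t,\hat z_t;y^t)\big]=\nabla F_t(\theta^t)+\epsilon_t,\qquad\|\epsilon_t\|^2\le L^2\,\mathbb E_t\|\hat z_t-z_t\|^2 .$$

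Since $q_m^t\ge\kappa/K$ and $\sum_m\|J_m\|^2\le1$, we also have

$$\mathbb E_t\|U_t\|^2\le\frac K\kappa\,\mathbb E_t\|g_t\|^2\le\frac K\kappa\bar G^2.$$

Round $t$ is a training round with probability $k/\kappa$, and otherwise the parameters do not move. Smoothness and the inequality $-\langle a,a+\epsilon\rangle\le\frac12(\|\epsilon\|^2-\|a\|^2)$ give

$$\mathbb E\big[F_t(\theta^{t+1})-F_t(\theta^t)\big]\le\frac{k\eta}{2\kappa}\Big(-\mathbb E\|\nabla F_t(\theta^t)\|^2+\mathbb E\|\epsilon_t\|^2+\frac{\eta K\bar L\bar G^2}\kappa\Big).\tag{4}$$

**Step 3: summation.** The count $N_t$ is independent of the schedule coin of round $t$ and has mean at most $kT/\kappa$. Theorem 1 therefore gives

$$\mathbb E\|\epsilon_t\|^2\le L^2H^2\Big(\frac5\kappa+\frac{32kT}{\kappa K^2}\Big).$$

Moreover,

$$\sum_{t=1}^T\big[F_t(\theta^t)-F_t(\theta^{t+1})\big]=F_1(\theta^1)-F_T(\theta^{T+1})+\sum_{t<T}(F_{t+1}-F_t)(\theta^{t+1})\le2D+V_T .$$

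Summing (4) over $t$ and rearranging completes the proof. ∎

### A.3 Proof of Corollary 1

There are at most $2\nu T$ epochs, each of length at most $2/\nu$. Their drifts sum to at most $\nu T$. Theorems 1 and 2 allow arbitrary initial parameters, so they apply to each epoch conditionally on the past. Summing over epochs and substituting $\eta$ gives

$$\frac1T\sum_t\mathbb E\|\nabla F_t(\theta^t)\|^2=O\Big(\sqrt{\frac{\nu K}k}+\frac1\kappa+\frac k{\nu\kappa K^2}\Big),\tag{5}$$

$$\frac1T\sum_t\mathbb E\|\hat z_t-z_t\|^2=O\Big(\frac1k+\frac k{\nu\kappa K^2}\Big).$$

By Jensen's inequality, (5) also bounds $\mathbb E\,DLR_l(T)/T$. It remains to bound the three terms of (5).

In case (a), the first term is $O(\sqrt\nu+(\nu/k)^{2/7})$. The second is at most $(\nu/k)^{3/7}\le(\nu/k)^{2/7}$, and the third is at most $(\nu/k)^{2/7}$.

In case (b), the first term is $O(\sqrt\nu+\nu^{1/5}k^{-2/5})$. The second is $1/k$, and the third is at most $\nu^{1/5}k^{-2/5}$. Now use $\sqrt\nu\le\nu^{1/3}$ and

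$$\nu^{1/5}k^{-2/5}=(\nu^{1/3})^{3/5}(1/k)^{2/5}\le\nu^{1/3}+1/k .$$

Finally, in case (b) and given the data, $|A_t|$ is a sum of independent indicators with mean at most $2k$. A Chernoff bound and a union bound over $t$ give the claim on $\max_t|A_t|$. ∎

## B Regret analysis: convex case

*Proof of Theorem 3.*

**Step 1: the algorithm is online gradient descent.** Write $p(e)=\min\{1,ke\}$ and $\xi_m^t=\mathbf 1\{\Gamma_m\le e_m^t\}$. Let $\Theta^t$ be the matrix whose block $(m,e)$ is the stored parameter $w_{m,e}/\sqrt{p(e)}$. Let $\phi^t$ be the vector whose block $(m,e_m^t)$ is $\xi_m^tx_m^t/\sqrt{p(e_m^t)}$ and whose other blocks are zero. Then

$$\hat z_t=\Theta^t\phi^t,\qquad\Theta^{t+1}=\Theta^t-\eta v_t(\phi^t)^\top,\qquad\mathbb E\|\phi^t\|^2=\sum_m\|x_m^t\|^2\le1 .$$

Expand $\|\Theta^{t+1}-\Theta^*\|^2$, use convexity and telescope, as in Zinkevich (2003). This gives

$$\sum_t\big[f^t(\hat z_t)-f^t(\Theta^*\phi^t)\big]\le\frac{\|\Theta^*\|^2}{2\eta}+\frac{\eta G^2}2\sum_t\|\phi^t\|^2 .\tag{6}$$

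The inequality holds for every realization and every $\Theta^*$, so $\Theta^*$ may depend on the thresholds.

**Step 2: the comparator.** Fix an optimal $(w_m^*)$ and put $r_m=\|w_m^*\|^2/B^2$, so that $\sum_mr_m\le1$. Let $\Lambda_m$ be the set of nonzero score values in $[r_m/k^2,\,k^2r_m]$. Then $|\Lambda_m|\le C_k$. Define

$$\Theta^*_{m,e}=\frac{w_m^*}{\sqrt{p(e)}}\,\mathbf 1\{e\in\Lambda_m,\ \Gamma_m\le e\}.$$

Since $\Pr(\Gamma_m\le e)=p(e)$, we have $\mathbb E\|\Theta^*\|^2\le C_kB^2$. With the chosen $\eta$, the right side of (6) has expectation at most $GB\sqrt{C_kT}$.

**Step 3: bias and variance.** Fix $t$ and drop it from the notation. The comparator predicts

$$Y=\Theta^*\phi=\sum_{m:\,e_m\in\Lambda_m}\frac{\xi_m}{p(e_m)}w_m^*x_m .$$

Since $\|x_m\|^2\le2e_m$, we have $\|w_m^*x_m\|\le B\sqrt{2r_me_m}$. If $e_m\notin\Lambda_m$, then $\min\{r_m,e_m\}\le\max\{r_m,e_m\}/k^2$, and so $\sqrt{r_me_m}\le(r_m+e_m)/k$. Therefore

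$$\Big\|\mathbb EY-\sum_mw_m^*x_m\Big\|\le\frac{\sqrt2B}k\sum_m(r_m+e_m)\le\frac{3B}k .$$

The $\xi_m$ are independent, and those with $p(e_m)=1$ are constant. Hence

$$\mathbb E\|Y-\mathbb EY\|^2\le\sum_{m:\,p(e_m)<1}\frac{2B^2r_me_m}{ke_m}\le\frac{2B^2}k .$$

For a $G$-Lipschitz loss, $\mathbb Ef^t(Y)-f^t(\mathbb EY)\le GB\sqrt{2/k}$. For a loss with $L$-Lipschitz gradient, the linear term has mean zero, so the same difference is at most $LB^2/k$. The bias adds at most $3GB/k$. Summing over $t$ and adding the expectation of (6) proves the theorem. ∎

## C Lower bounds

Throughout, $d=1$. We use random instances. A lower bound on the average regret over such instances holds for some fixed sequence.

Let $\ell(r)=r^2/4$ for $|r|\le2$ and $\ell(r)=|r|-1$ otherwise. This function is even, convex and 1-Lipschitz, and its derivative is $\frac12$-Lipschitz.

### C.1 Proof of Theorem 4

Choose a power of two $n\in[4k,8k)$. In each round, give client $m\le n$ the feature $s_m/\sqrt n$, where the $s_m$ are fresh uniform signs. All other features are zero. Put $y^t=\frac1n\sum_{m\le n}s_m$. The unit-norm comparator with $w_m^*=1/\sqrt n$ for $m\le n$ predicts $y^t$ exactly.

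Fix the past and the protocol's coins. A client's action depends only on its own sign and on the earlier steps. So, by induction, the sign vectors consistent with the steps so far form a subcube.

Call a step *informative* if the acting client's sign is still free and its action, including its message, depends on that sign. An informative step fixes that sign, and any other step leaves the subcube unchanged. In an informative step, at least one of the two equally likely signs makes the client wake. Each client has at most one informative step. The expected number of informative steps is therefore at most $2\mathbb E|A_t|$.

Let $Q_t$ be the number of signs still free when the server predicts. Then

$$\sum_t\mathbb EQ_t\ge Tn-2kT\ge Tn/2 .$$

Given everything the server knows, $y^t$ is a constant plus $1/n$ times a sum of $Q_t$ independent signs. Hence

$$\sum_t\mathbb E(\hat z_t-y^t)^2\ge\sum_t\frac{\mathbb EQ_t}{n^2}\ge\frac T{2n}\ge\frac T{16k}.\tag{7}$$

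**Part 1.** Give the first $n$ clients the score $1/n$ and the embedding $h_m=Hs_m/n$, and take $f\equiv0$. Then $z_t=Hy^t$, and (7) applies to $\hat z_t/H$.

**Part 2.** Take $f^t(z)=|z-y^t|$. A sum $S$ of $Q$ independent signs is symmetric and satisfies $\mathbb E|S|\ge\sqrt{Q/2}$ (Szarek, 1976). For $Q\le n$ and any constant $c$, it follows that $\mathbb E|S-c|\ge Q/\sqrt{2n}$. So the regret is at least

$$\sum_t\frac{\mathbb EQ_t}{n\sqrt{2n}}\ge\frac T{2\sqrt{2n}}\ge\frac T{8\sqrt k}.$$

**Part 3.** Take $f^t(z)=\ell(z-y^t)$. Clipping the prediction to $[-1,1]$ cannot increase this loss. After clipping, the loss is one quarter of the squared error. By (7), the regret is at least $T/(64k)$.

For the term $\sqrt{T/2}$ in parts 2 and 3, give one client the constant feature 1 and take $f^t(z)=s^tz$ with independent uniform signs $s^t$. Every protocol has expected loss zero. The best comparator has expected loss $-\mathbb E|\sum_ts^t|\le-\sqrt{T/2}$. ∎

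### C.2 Proof of Theorem 5

Let the $y^t$ be independent uniform signs and take $f^t(z)=\ell(z-y^t)$. By convexity and symmetry, a prediction independent of $y^t$ has expected loss at least $\ell(1)=1/4$. In both instances below, a unit-norm comparator has zero loss.

**Part 1.** Draw $m^*$ uniformly from $[M]$. Set $x_{m^*}^t=y^t$ and set all other features to zero. Couple this run with the run that has the same labels and coins but all features zero. The two runs agree until $m^*$ is woken.

The all-zero run is independent of $m^*$ and wakes at most $kT\le M/2$ clients in expectation. So, with probability at least $1/2$, it has not woken $m^*$ by the time of prediction $t$. This event and the all-zero run's prediction are jointly independent of $y^t$. Each round therefore costs at least $1/8$ in expectation.

**Part 2.** Draw uniform signs $s_1,\dots,s_M$ once, and set $x_m^t=y^ts_m/\sqrt M$. Each client wakes with probability $k/M$, independently of all signs and labels. The probability that some member of $A_t$ has been awake before is at most

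$$M\cdot\frac kM\cdot\frac{Tk}M\le\frac12 .$$

Condition on awake sets for which this does not happen. Then the signs $(s_m)_{m\in A_t}$ are independent of $y^t$ and of everything retained from earlier rounds. The features of the awake clients thus reveal nothing about $y^t$. Again, each round costs at least $1/8$ in expectation. ∎
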